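# Higher order asymptotics for non-crossing estimates of quantile curves

Claude

*Autonomous unpublished manuscript*

**Summary.** Non-crossing quantile curves can be obtained by rearranging a local polynomial estimate of the conditional distribution function. Dette and Volgushev proved asymptotic normality when the bandwidth $b$ of the rearrangement lies in a narrow range. We study the distribution to higher order, at a fixed point and a fixed probability, for independent observations whose conditional density is smooth and positive at the quantile. Any degree, any dimension and boundary points are admitted, so the weights may be negative. Given the design, and with a standardization that depends on $b$, a Berry–Esseen bound of order $m^{-1/2}$ holds for every sequence $b\to0$, where $m$ is the local sample size. For $mb^4\to0$, under a non-lattice condition and two further mild conditions, an Edgeworth expansion identifies the effect of rearranging. If $b=0$ there is no effect of order $m^{-1/2}$. At order $m^{-1}$ the variance is reduced by an explicit random walk constant, which is positive exactly when the equivalent kernel has a negative part. In that case inversion at the first crossing causes a shift of order $m^{-1/2}$ in the distribution.

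*Keywords*: Berry–Esseen bound; Crossing quantile curves; Edgeworth expansion; Local polynomial estimate; Monotone rearrangement; Negative weights

## 1. Introduction

Conditional quantile curves, which go back to Koenker and Bassett (1978), describe how the distribution of a response $Y$ changes with a predictor $X$. One way to estimate them is to invert a weighted empirical distribution function

$$\hat F(y)=\sum_{i=1}^n w_i\,I(Y_i\le y).\tag{1.1}$$

Local polynomial weights give a small bias, also at the boundary, but some of them may be negative. Then $\hat F$ is not monotone and can cross a level $p$ several times. Dette and Volgushev (2008) proposed to measure the set on which $\hat F$ lies below $p$, which yields curves that never cross. Their theorem 1 gives asymptotic normality for a univariate predictor, an interior point and Nadaraya–Watson or local linear weights. It requires

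$$nh^5\to c>0,\qquad b=o(h),\qquad h^4/b^3\to0,\tag{1.2}$$

where $h$ is the bandwidth of the weights and $b$ the bandwidth of the rearrangement.

Rearranged estimates have since been studied in much greater generality. Chernozhukov *et al.* (2010) obtained functional limit theorems, and Qu and Yoon (2015) and Belloni *et al.* (2019) treated non-parametric quantile processes. Birke *et al.* (2017) worked with higher order local polynomials. Anevski and Fougères (2019) gave a general limit theory, and Dette *et al.* (2026) considered flat targets. This theory is of first order. In the regular setting considered here it gives the same limit whether or not $\hat F$ needs to be rearranged.

Higher order results are available for monotone distribution estimates; see Reiss (1976), Goldman and Kaplan (2017) and Mammen *et al.* (2019). There the quantile estimate is at most $y$ exactly when $\hat F(y)\ge p$, so that the theory of independent sums applies. With negative weights this equivalence fails. A Bahadur representation is no substitute, because its standardized remainder is of order $m^{-1/4}$, where $m$ is the local sample size.

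The present paper gives a higher order theory which allows negative weights. Section 2 defines the estimates and Section 3 contains the results. Theorem 1 strengthens the theorem of Dette and Volgushev (2008) to a Berry–Esseen bound of order $m^{-1/2}$, for a suitable standardization and with no condition on $b$ except $b\to0$. Under additional assumptions, theorem 2 gives an Edgeworth expansion that isolates the effect of the rearrangement. Theorem 3 evaluates its constants. Related work is discussed in Section 4, an example is given in Section 5, and the proofs are in Appendix A.

## 2. Non-crossing estimates with local polynomial weights

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with conditional distribution function $F(y|u)$. We fix a point $x$ and $p\in(0,1)$ and write $q=F^{-1}(p|x)$. Put $m=nh^df_0$, where $f_0$ is the design density at $x$ in the sense of assumption 1 below.

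Let $u_i=(X_i-x)/h$, and let $\mathbf e(u)$ be the vector of all monomials up to a fixed degree, starting with 1. The local polynomial weights are

$$w_i=\frac1mK(u_i)\,\mathbf e(u_i)^{\rm T}\hat M^{-1}\mathbf e(0),\qquad \hat M=\frac1m\sum_{j=1}^nK(u_j)\,\mathbf e(u_j)\mathbf e(u_j)^{\rm T}.\tag{2.1}$$

Let $G$ be a distribution function, and let $V$ and $V'$ be independent of each other and of the data, with symmetric density $K_0$. We write $P_V$ and $E_V$ for integration over these variables only. For $b\ge0$ the rearranged estimate is

$$\hat q=G^{-1}\{A(p)\},\qquad A(p)=\int P_V\{\hat F(y)+bV\le p\}\,\mathrm dG(y).\tag{2.2}$$

Replacing the integral by the average over $y=G^{-1}(j/N)$, $j=1,\dots,N$, gives an estimate $\hat q_N$. For comparison we also consider inversion at the first crossing,

$$\check q=\inf\{y:\hat F(y)\ge p\}.\tag{2.3}$$

All three estimates are non-decreasing in $p$.

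*Remark 1.* The statistic $\hat q_N$ is estimate (2.6) of Dette and Volgushev (2008), whose $h_r,h_d,K_r,K_d$ are our $h,b,K,K_0$. Since $\hat F$ is a step function, the integral in (2.2) is a finite sum and can also be computed exactly.

## 3. Asymptotic results

Throughout, $h\to0$, $m\to\infty$ and $0\le b\to0$. Conditions on $F(\cdot|u)$ refer to points $u$ in the support of $X$.

*Assumption 1.* The predictor has a density $f_X$ which is bounded near $x$. For some $f_0>0$ and some open set $\mathcal C$, we have $f_X(x+hu)\to f_0I(u\in\mathcal C)$ for almost all $u$. The kernel $K$ is bounded and measurable and vanishes outside $[-1,1]^d$. With $\Omega=\mathcal C\cap(-1,1)^d$, the matrix $M=\int_\Omega K\mathbf e\mathbf e^{\rm T}$ is non-singular.

*Assumption 2.* As $u\to x$, $F(\cdot|u)$ converges to $F(\cdot|x)$ uniformly on $\mathbb R$. On a fixed neighbourhood of $q$ these functions are twice continuously differentiable, and their derivatives $f(\cdot|u)$ and $f'(\cdot|u)$ also converge uniformly. Moreover $f(q|x)>0$.

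*Assumption 3.* The function $G$ is continuous and strictly increasing on $\mathbb R$, twice continuously differentiable near $q$, and $G'(q)>0$. The density $K_0$ is Lipschitz continuous on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.

An interior point corresponds to $\mathcal C=\mathbb R^d$ and a smooth boundary point to a half-space. The equivalent kernel is $K^*(u)=K(u)\mathbf e(u)^{\rm T}M^{-1}\mathbf e(0)$, $u\in\Omega$.

We write $P_X$ and $\operatorname{var}_X$ for probability and variance given $X_1,\dots,X_n$. Define

$$\mu(y)=\sum_iw_iF(y|X_i),\qquad \sigma^2(y)=\operatorname{var}_X\{\hat F(y)\}.$$

On the events $\mathcal D_n$ below, $\mu$ is strictly increasing near $q$. Let $\mu^{-1}$ be its local inverse and $\lambda=G\circ\mu^{-1}$. The centring and scale are

$$q_{n,b}=G^{-1}\{E_V\lambda(p+bV)\},\qquad s_{n,b}^2=\frac{\operatorname{var}_X\big(E_V[\lambda'(p+bV)\,\hat F\{\mu^{-1}(p+bV)\}]\big)}{G'(q_{n,b})^2}.\tag{3.1}$$

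For $b=0$ they reduce to $q_n=\mu^{-1}(p)$ and $s_n=\sigma(q_n)/\mu'(q_n)$. Finally, let

$$\Lambda=\frac{E(V^2)}{2f(q|x)}\left\{\frac{f'(q|x)}{f(q|x)}-\frac{G''(q)}{G'(q)}\right\}.$$

The letters $c$ and $C$ denote positive constants which may change from line to line. The standard normal distribution function and density are $\Phi$ and $\varphi$.

**Theorem 1.** Let assumptions 1–3 hold. There are events $\mathcal D_n$, determined by $X_1,\dots,X_n$, with $P(\mathcal D_n)\ge1-Ce^{-cm}$, such that the following statements hold for large $n$, uniformly on $\mathcal D_n$.

(a) For every sequence $b\to0$, including $b=0$,

$$\sup_z\left|P_X\left(\frac{\hat q-q_{n,b}}{s_{n,b}}\le z\right)-\Phi(z)\right|\le Cm^{-1/2}.\tag{3.2}$$

(b) We have $q_{n,b}=q_n-\Lambda b^2/f(q|x)+o(b^2)$, $s_{n,b}=s_n\{1+O(b)\}$ and

$$\sup_z\left|P_X\left(\frac{\hat q-q_n}{s_n}\le z\right)-\Phi(z)\right|\le C(m^{-1/2}+m^{1/2}b^2).\tag{3.3}$$

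If $\Lambda\ne0$, the left-hand side tends to 0 if and only if $mb^4\to0$.

(c) Bounds (3.2) and (3.3) hold for $\hat q_N$ if $Cm^{1/2}\log(m)/N$ is added to their right-hand sides.

*Remark 2.* The conditions of Dette and Volgushev (2008), with the implicit requirements that $f_X(x)>0$ and that $M$ is non-singular, imply assumptions 1–3. Furthermore

$$ms_n^2\xrightarrow{\rm P}\frac{p(1-p)}{f(q|x)^2}\int_\Omega K^{*2},\qquad q_n-q=-\frac{\mu(q)-p}{f(q|x)}\{1+o(1)\}.$$

Here $\mu(q)-p$ is the conditional bias of a local polynomial regression estimate of $u\mapsto F(q|u)$. Its usual expansions (Fan and Gijbels, 1996) give their two bias formulae. Thus theorem 1 contains their theorem with $N=n$, the choice made in their proof.

*Remark 3.* Let $d=1$, $nh^5\to c>0$ and $\Lambda\ne0$. Then $mb^4\to0$ means $b=o(h)$, so the upper restriction in (1.2) is necessary. The lower restriction is superfluous. It also forces the distance in (3.3) to be of larger order than $n^{-2/15}$, because by parts (a) and (b) this distance then has exact order $m^{1/2}b^2$. For $b\le m^{-1/2}$ the distance is $O(n^{-2/5})$.

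The expansion requires one more assumption.

*Assumption 4.* There is an open ball in $\Omega$ on which $K$ is continuously differentiable and $K^*$ is not constant. Moreover $|f(y|u)-f(y|x)|\le C|u-x|$ near $(x,q)$, and $h\log^2(m)\to0$.

Put $z=z(y)=\{\mu(y)-p\}/\sigma(y)$. Let $\kappa_3$ and $\kappa_4$ be the conditional cumulants of orders 3 and 4 of $\hat F(y)/\sigma(y)$, and define

$$\mathcal E_n(y)=\Phi(z)+\varphi(z)\left\{\frac{\kappa_3}6(z^2-1)-\frac{\kappa_4}{24}(z^3-3z)-\frac{\kappa_3^2}{72}(z^5-10z^3+15z)\right\}.$$

Let $B(s)=\sum_iw_iI(U_i\le s)$, where the $U_i$ are independent and uniform on $[0,1]$ and the weights are held fixed. With $\Delta=V-V'$ and $r^-=\max(-r,0)$, set

$$v_n=2\int_0^1\big[E\{B(s)+b\Delta\}^--E(s+b\Delta)^-\big]\,\mathrm ds,\qquad \gamma_n=\int_0^1\frac{E\{B(s)^-\}}s\,\mathrm ds.\tag{3.4}$$

These numbers depend only on the weights, on $b$ and on $K_0$.

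**Theorem 2.** Let assumptions 1–4 hold. The events $\mathcal D_n$ can be chosen such that, uniformly on $\mathcal D_n$ and in $|y-q_n|\le m^{-1/4}$, we have $P_X\{\hat F(y)\ge p\}=\mathcal E_n(y)+O(m^{-3/2})$ and the following expansions.

(a) If $mb^4\to0$ and $\varepsilon_n=m^{-1}+b+m^{1/2}b^2$, then

$$P_X(\hat q\le y)=\mathcal E_n(y)+\varphi(z)\left\{\frac{\Lambda b^2}{\sigma(y)}+\frac{z\,v_n}{2\sigma^2(y)}\right\}+o(\varepsilon_n).\tag{3.5}$$

(b) The first-crossing estimate satisfies

$$P_X(\check q\le y)=\mathcal E_n(y)+\varphi(z)\frac{\gamma_n}{\sigma(y)}+o(m^{-1/2}).\tag{3.6}$$

To describe the constants, let $\Sigma_j=K^*(\xi_1)+\dots+K^*(\xi_j)$, where the $\xi_i$ are independent and uniform on $\Omega$. Let $\mathcal P(s)$ be the compound Poisson process that makes the steps of this random walk at rate $|\Omega|$, the volume of $\Omega$.

**Theorem 3.** Let assumptions 1 and 3 hold.

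(a) On $\mathcal D_n$ we have $0\le v_n\le C(b+m^{-1})/m$ and $0\le\gamma_n\le C/m$. If $mb\to\infty$, then $v_n=\tfrac12bE|\Delta|\sum_iw_i^2\,\{1+o(1)\}$.

(b) If $mb\to\beta<\infty$, then

$$m^2v_n\xrightarrow{\rm P}v(\beta)=2\int_0^\infty\big[E\{\mathcal P(s)+\beta\Delta\}^--E(s+\beta\Delta)^-\big]\,\mathrm ds,$$

and $v(\beta)>0$ for $\beta>0$. Moreover

$$v(0)=\frac2{|\Omega|}\sum_{j\ge1}E(\Sigma_j^-),\qquad m\gamma_n\xrightarrow{\rm P}\gamma=\sum_{j\ge1}\frac{E(\Sigma_j^-)}j.\tag{3.7}$$

Each of $v(0)$ and $\gamma$ is positive if and only if $K^*<0$ on a set of positive measure.

*Remark 4.* The equivalent kernel has a negative part whenever the degree is at least 2, because then $\int_\Omega K^*=1$ and $\int_\Omega K^*(u)|u|^2\,\mathrm du=0$. The first moments show the same for degree 1 at a smooth boundary point. In these cases the correction in (3.6) has exact order $m^{-1/2}$, whereas for $b=0$ the correction in (3.5) has exact order $m^{-1}$.

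*Remark 5.* The term in $v_n$ is a gain in concentration. Fix $z>0$ and choose $y_\pm$ with $z(y_\pm)=\pm z$. Under the conditions of theorem 2, part (a),

$$P_X(y_-<\hat q\le y_+)=P_X\{\hat F(y_+)\ge p\}-P_X\{\hat F(y_-)\ge p\}+\frac{z\varphi(z)v_n}{\sigma^2(q_n)}+o(\varepsilon_n).$$

The first two terms are what exact inversion would give for a monotone function with the same marginal distributions as $\hat F$.

*Remark 6.* The rate in (3.2) cannot be improved in general. Under assumption 4 and for $b=0$, expansion (3.5) gives $P_X(\hat q\le q_n)=\frac12-\varphi(0)\kappa_3/6+o(m^{-1})$. If $p\ne\frac12$ and $\int_\Omega K^{*3}\neq0$, then $m^{1/2}\kappa_3$ has a non-zero limit in probability.

## 4. Relation to earlier results

We are not aware of an earlier Berry–Esseen bound of order $m^{-1/2}$, or of an Edgeworth expansion, for the rearranged inverse of a non-monotone estimate (1.1). The closest results are as follows.

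(a) Chernozhukov *et al.* (2010), Qu and Yoon (2015) and Belloni *et al.* (2019) give first-order theory for whole processes. Our results are finer but are pointwise in $(x,p)$, and they do not imply theirs. Birke *et al.* (2017) use estimate (2.2) after additional smoothing in $y$, and they require $nh^2b^2/\log(n)\to\infty$.

(b) For equal weights and no covariate, (2.2) is a kernel quantile estimate on the scale of $G$. Falk (1985) and Xiang (1995) gave rates of normal approximation for such estimates, and Maesono and Penev (2011) gave an Edgeworth expansion. The form of $v_n$ for $mb\to\infty$ corresponds to the variance reduction found by Falk (1984). Formula (3.4) covers this regime as well as $b=O(m^{-1})$, where the signs of the weights enter.

(c) Mammen *et al.* (2019) use Edgeworth expansions for non-negative Nadaraya–Watson weights. Goldman and Kaplan (2017) obtain higher order accuracy from order statistics, which restricts them to a uniform kernel. Portnoy (2012) gives a nearly root-$n$ approximation for linear regression quantiles. Our treatment of the lattice problem follows ideas of Albers *et al.* (1976) and Hall (1991).

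(d) Rearranging cannot increase the $L^2$-distance to a monotone target (Lorentz, 1953; Chernozhukov *et al.*, 2009). Lemma 5 below computes the expected decrease in a stationary model, and theorem 2 shows that this quantity governs the distribution at a single point.

(e) The series for $\gamma$ is the classical formula for the expected maximum of a random walk (Kac, 1954; Spitzer, 1956). Wendel (1960) and Dassios (1996) represent an occupation quantile as a maximum plus an independent minimum. This representation suggests the cancellation in (3.5), although our proof does not use it.

## 5. An example

Let $d=1$, let $x$ be the left end point of the design, and use local linear weights with a uniform kernel. Then $K^*(u)=4-6u$ on $\Omega=(0,1)$, so the steps of $\Sigma_j$ are uniform on $(-2,4)$. For $j=1,2,3$ the values of $E(\Sigma_j^-)$ are $1/3$, $8/27$ and $1/4$. Hence $\gamma>61/108$ and $v(0)>95/54$.

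Take $p=\frac12$ and $b=0$. Then $m\sigma^2(q_n)\xrightarrow{\rm P}1$ and $\kappa_3=o(m^{-1/2})$ at $y=q_n$. Under assumptions 1–4,

$$P_X(\hat q\le q_n)=\tfrac12+o_P(m^{-1/2}),\qquad P_X(\check q\le q_n)=\tfrac12+\frac{\gamma}{\sqrt{2\pi m}}+o_P(m^{-1/2}).$$

The two estimates have the same limit law, but only the rearranged estimate is median unbiased for $q_n$ to second order.

## Appendix A: Proofs

We first show that $\{\hat q<y\}$ essentially coincides with $\{\hat F(y)+R>p\}$, where $R$ depends only on the responses in a short window about $y$. Conditioning on this window reduces the effect of $R$ to two moments. These are then computed by a reflection argument and a rearrangement identity.

Throughout, $n$ is large and $\|\cdot\|$ is a supremum norm. The approximating functions are continuous, so strict and weak inequalities may be interchanged in the final statements.

### A.1. The weights

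By assumption 1, $E(\hat M)\to M$. Bernstein's inequality shows that, outside an event of probability $Ce^{-cm}$, at most $Cm$ of the $u_i$ lie in $[-1,1]^d$, and $\hat\theta=\hat M^{-1}\mathbf e(0)$ lies in a fixed small ball $\Theta$ about $M^{-1}\mathbf e(0)$. Call this event $\mathcal D_n$, and discard all indices with $u_i\notin[-1,1]^d$. Then

$$\sum_iw_i=1,\qquad |w_i|\le C/m,\qquad \sum_i|w_i|\le C,\qquad c/m\le\sum_iw_i^2\le C/m.$$

Consequently there is a constant $c_0>0$ such that, for $|\omega|\le c_0$,

$$\sum_i\sin^2(\omega mw_i/2)\ge cm\min(\omega^2,1).\tag{A.1}$$

Under assumption 4 we shrink $\mathcal D_n$ so that (A.1) holds for all $|\omega|\le m^2$, as follows. If $\Theta$ is small enough, there is a cube $O\subset\Omega$ on which one partial derivative of $K\mathbf e^{\rm T}\theta$ is bounded away from 0 for all $\theta\in\Theta$. The image of Lebesgue measure on $O$ under this function has bounded support and a bounded density, uniformly in $\theta$.

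For $|\omega|\ge c_0$, the part of a fixed bounded interval on which $|\sin(\omega r/2)|\le\epsilon$ has measure at most $C\epsilon$. Hence $\int_O\sin^2(\omega K\mathbf e^{\rm T}\theta/2)\ge c$. The rescaled design density converges in $L^1(O)$, so

$$\sum_iI(u_i\in O)\sin^2\{\omega K(u_i)\mathbf e(u_i)^{\rm T}\theta/2\}$$

has mean at least $cm$. By Chernoff's bound it exceeds $cm/2$ except with probability $e^{-cm/8}$. Take a union bound over a grid of mesh $m^{-3}$ in $(\omega,\theta)$. Between grid points the sum changes by $O(1)$ on $\mathcal D_n$, which proves the claim.

From now on we condition on a design in $\mathcal D_n$ and omit the subscript $X$.

### A.2. Localization

Put $T_i=G(Y_i)$, $S(t)=\sum_iw_iI(T_i\le t)$, $\bar S=E(S)$ and $t_0=G(q)$. Then $A(p)=\int_0^1P_V\{S(s)+bV\le p\}\,\mathrm ds$, and $\lambda$ is the local inverse of $\bar S$.

Since $\sum_i|w_i|\le C$, the function $\bar S$ converges uniformly to $H=F\{G^{-1}(\cdot)|x\}$. On a fixed neighbourhood of $t_0$ its first two derivatives also converge uniformly. There the $T_i$ have densities $g_i$, with $g_i$ and $g_i'$ uniformly bounded. In particular $q_n\to q$.

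In what follows $t=G(y)$ with $|y-q_n|\le2m^{-1/4}+b$, and all bounds are uniform in $y$. Note that $\sigma=\sigma(y)$ is of exact order $m^{-1/2}$. Define

$$Z(s)=S(t+s)-S(t),\qquad\bar Z=E(Z),\qquad a=\bar S'(t).$$

Because $H$ is monotone and $H'(t_0)>0$, there is a constant $c_1>0$ such that, whenever $t+s\in[0,1]$,

$$\operatorname{sgn}(s)\bar Z(s)\ge5c_1|s|,\qquad P(|T_i-t|\le|s|)\le C|s|.\tag{A.2}$$

The window is

$$J=[-\delta,\delta],\qquad\delta=C_1\{b+m^{-1}\log(m)\},$$

where $C_1\ge1/c_1$ is a large constant. On $J$ we have $|\bar Z(s)-as|\le C\delta^2$.

Let $\tau_i=T_i-t$ if this number lies in $J$, and $\tau_i=\infty$ otherwise. Let $n_J$ be the number of finite $\tau_i$. With $\chi_s(\tau)=I(\tau\le s)-I(\tau\le0)$, we have $Z(s)=\sum_iw_i\chi_s(\tau_i)$ on $J$.

For a bounded function $\zeta$ on $J$ define

$$\Psi(\zeta)=\inf\Big[r:\int_JP_V\{\zeta(s)+bV\le r\}\,\mathrm ds\ge\delta\Big],\qquad\check\Psi(\zeta)=\sup_{-\delta\le s\le0}\zeta(s).$$

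Thus $\Psi(\zeta)$ is the lower median of $\zeta(U)+bV$, with $U$ uniform on $J$. Both functionals are Lipschitz with constant 1 in the supremum norm on $J$. Both vanish at the function $a\cdot:s\mapsto as$.

**Lemma 1.** Let $(\tilde\tau_i,\iota_i)$ be independent pairs with $\iota_i\in\{0,1\}$ and $E(\iota_i)\le\pi$. Let $\zeta(s)$ be the sum $\sum_iw_i\iota_i\chi_s(\tilde\tau_i)$ minus its mean. Then

$$E\|\zeta\|^2\le C\pi/m,\qquad E\exp(\vartheta\|\zeta\|)\le4\exp(C\vartheta^2\pi/m)\quad(0\le\vartheta\le m).$$

In particular, if $m\pi\ge1$, then $E\|\zeta\|^3\le C(\pi/m)^{3/2}$.

*Proof.* Symmetrize with independent random signs $\epsilon_i$. Then condition on the pairs, order the $\tilde\tau_i$ and apply Lévy's inequality. For convex increasing $\Upsilon\ge0$ this gives $E\Upsilon(\|\zeta\|)\le2E\Upsilon(4|\sum_i\epsilon_iw_i\iota_i|)$. Take $\Upsilon(r)=r^2$ and $\Upsilon(r)=e^{\vartheta r}$, and use $\cosh(4\vartheta w_i)-1\le C\vartheta^2w_i^2$. For the last assertion take $\vartheta=(m/\pi)^{1/2}$. ∎

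**Lemma 2.** There is an event $\mathcal G_t$ of probability at least $1-Cm^{-5}$ on which $n_J\le Cm\delta$ and

$$|Z(s)-\bar Z(s)|\le c_1\max(|s|,\delta)\quad\text{for all }s.\tag{A.3}$$

On this event,

$$\hat q<y\iff S(t)+\Psi(Z)>p,\qquad\check q\le y\iff S(t)+\check\Psi(Z)\ge p.$$

*Proof.* Let $l=2^j\delta$, $j\ge0$. Apply lemma 1 with $\iota_i=I(|T_i-t|\le l)$ and with $\vartheta$ a small multiple of $m$. This gives

$$P\Big\{\sup_{|s|\le l}|Z(s)-\bar Z(s)|>c_1l/2\Big\}\le4e^{-cml},$$

where $c$ does not depend on $C_1$. Sum over $j$, use Chernoff's bound for $n_J$, and take $C_1$ large. This proves the first assertion.

On $\mathcal G_t$ we have $|\Psi(Z)|\le c_1\delta+C\delta^2\le2c_1\delta$. Also $\operatorname{sgn}(s)Z(s)>4c_1\delta$ for $|s|>\delta$, whereas $|bV|\le c_1\delta$. Hence, for $|r|\le3c_1\delta$, the probability $P_V\{Z(s)+bV\le r\}$ equals 1 to the left of $J$ and 0 to the right of $J$. Therefore

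$$A\{S(t)+r\}=t-\delta+\int_JP_V\{Z(s)+bV\le r\}\,\mathrm ds.$$

This is smaller than $t$ exactly when $r<\Psi(Z)$. Since $A$ is monotone, the first equivalence follows. The second holds because $Z(0)=0$ and $Z(s)<0$ for $s<-\delta$. ∎

### A.3. The effect of the local correction

Let $R$ be $\Psi(Z)$ or $\check\Psi(Z)$. It is a function of $\tau=(\tau_i)$, and $|R|\le C$.

Put $W=\{S(t)-\bar S(t)\}/\sigma$ and $\pi_i=P(T_i\le t\mid\tau_i=\infty)=p+o(1)$. Then

$$\sigma W=L+\sum_{i:\tau_i=\infty}w_i\{I(T_i\le t)-\pi_i\},\tag{A.4}$$

where

$$L=\sum_iw_i[\ell_i(\tau_i)-E\{\ell_i(\tau_i)\}],\qquad\ell_i(\tau)=I(\tau\le0)-\pi_iI(\tau\in J).$$

Given $\tau$, the indicators in (A.4) are independent Bernoulli variables with means $\pi_i$. Define

$$\rho=\delta^{1/2}+m^{1/2}\delta^2,\qquad\alpha=E(R)/\sigma,\qquad\nu=-E(R^2+2LR)/\sigma^2.$$

Lemma 1 and Rosenthal's inequality show that $R/\sigma$ and $L/\sigma$ have $L^3$-norms at most $C\rho$. In particular $|\nu|\le C\rho^2$.

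**Lemma 3.** Suppose that $\rho\to0$, and let $z=z(y)$. Then

$$|P\{S(t)+R>p\}-\Phi(z)|\le C(m^{-1/2}+|\alpha|+\rho^2).\tag{A.5}$$

Under assumption 4, $P\{S(t)>p\}=\mathcal E_n(y)+O(m^{-3/2})$ and

$$P\{S(t)+R>p\}=\mathcal E_n(y)+\varphi(z)(\alpha+\nu z/2)+O(\rho^3+m^{-3/2})+o(|\alpha|+|\nu|).\tag{A.6}$$

*Proof.* Let $u^*=cm^{1/2}$ in general and $u^*=m^2$ under assumption 4, and consider $|u|\le u^*$. Let $\eta_i(u)$ be the characteristic function of $w_i/\sigma$ times a centred Bernoulli variable with parameter $\pi_i$. Put $\Pi=\prod_{\tau_i=\infty}\eta_i$ and $\Pi_0=\prod_i\eta_i$. We have

$$|\eta_i(u)|\le\exp\{-c\sin^2(uw_i/2\sigma)\},\qquad|1-\eta_i(u)|\le Cu^2/m.$$

By (A.1), the sum of these squared sines is at least $c\min(u^2,m)$. If $n_J\le Cm\delta$, the indices in the window contribute at most $C\delta\min(u^2,m)$ to it.

Write $E_m(u)=\exp\{-c\min(u^2,m)\}$. It follows that $|\Pi_0|$ and $|E(e^{\mathrm iuW})|$ are at most $E_m(u)$, and that on $\{n_J\le Cm\delta\}$

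$$|\Pi|\le E_m(u),\qquad|\Pi-\Pi_0|\le C\delta u^2E_m(u).$$

By (A.4),

$$E\{e^{\mathrm iu(W+R/\sigma)}\}-E(e^{\mathrm iuW})=E[\Pi(u)\{e^{\mathrm iu(L+R)/\sigma}-e^{\mathrm iuL/\sigma}\}].$$

Replace $\Pi$ by $\Pi_0$ and expand both exponentials to second order. Since $\delta\rho\le\rho^3$, the right-hand side equals

$$\Pi_0(u)(\mathrm iu\alpha+u^2\nu/2)+O\{\rho^3|u|^3E_m(u)+|u|m^{-9/2}\}.\tag{A.7}$$

The last term accounts for the event $n_J>Cm\delta$.

We use Esseen's inequality (Petrov, 1975, chapter V). Let $F_1$ be a distribution function, and let $F_2$ be a function of bounded variation with the same limits at $\pm\infty$. If $\phi_1$ and $\phi_2$ are their Fourier–Stieltjes transforms, then

$$\|F_1-F_2\|\le C\int_{-u^*}^{u^*}\frac{|\phi_1(u)-\phi_2(u)|}{|u|}\,\mathrm du+\frac{C\|F_2'\|}{u^*}.$$

The variable $W$ has variance 1 and is a sum of independent centred terms bounded by $Cm^{-1/2}$. Hence $|E(e^{\mathrm iuW})-e^{-u^2/2}|\le Cm^{-1/2}|u|^3e^{-u^2/3}$ for $|u|\le cm^{1/2}$. Together with (A.7) this proves (A.5), because $S(t)+R>p$ means $W+R/\sigma>-z$.

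Now let assumption 4 hold. For $|u|\le m^{1/10}$, Taylor expansion of the logarithm gives

$$E(e^{\mathrm iuW})=e^{-u^2/2}\Big\{1+\frac{\kappa_3(\mathrm iu)^3}6+\frac{\kappa_4(\mathrm iu)^4}{24}+\frac{\kappa_3^2(\mathrm iu)^6}{72}\Big\}+O(m^{-3/2}|u|e^{-u^2/4}).$$

For $m^{1/10}<|u|\le m^2$, the left-hand side and the main term are both smaller than any power of $1/m$. Esseen's inequality gives the expansion of $P\{S(t)>p\}$.

Finally, the central limit theorem and the bound $|\Pi_0|\le E_m$ imply

$$\int_{-u^*}^{u^*}|\Pi_0(u)-e^{-u^2/2}|(1+|u|)\,\mathrm du\to0.$$

The function $r\mapsto\varphi(r)(-\alpha+\nu r/2)$ has transform $e^{-u^2/2}(\mathrm iu\alpha+u^2\nu/2)$. So (A.6) follows from (A.7) and Esseen's inequality, evaluated at $r=-z$. ∎

### A.4. The mean of the correction

We introduce two comparison models. Let $\tau_i^1$ have the constant density $g_i(t)$ on $J$, and let $\tau_i^0$ have the constant density $a$ on $J$. In both cases the remaining mass is at $\infty$. Maximal couplings, independent over $i$, give $P(\tau_i\ne\tau_i^j)\le\pi^{(j)}$, where

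$$\pi^{(1)}=C\delta^2,\qquad\pi^{(0)}=C\delta(h+\delta).$$

The second bound uses assumption 4, which gives $|g_i(t)-a|\le Ch$. Model 0 is used only for theorem 2.

Define $Z^j$ and $R^j$ from the $\tau_i^j$. Then $E\{Z^j(s)\}=as$. The triangle inequality, and lemma 1 with $\iota_i=I(\tau_i\ne\tau_i^j)$, give for the supremum over $J$

$$E\|Z-Z^j\|\le C\pi^{(j)},\qquad(E\|Z-Z^j\|^2)^{1/2}\le C\{(\pi^{(j)}/m)^{1/2}+\delta^2\}.\tag{A.8}$$

Put $\bar A(r)=E_V\lambda(r+bV)$. A direct calculation shows that $H''(t_0)/H'(t_0)^2=2\Lambda/E(V^2)$. Taylor's formula therefore gives, uniformly as $r\to p$,

$$\bar A(r)=\lambda(r)-\Lambda b^2/H'(t_0)+o(b^2).\tag{A.9}$$

**Lemma 4.** Let $R=\Psi(Z)$. Then $|E(R)|\le C\delta^2$. If $b\ge m^{-2/3}$, then $E(R)=\Lambda b^2+o(b^2+bm^{-1/2})$.

*Proof.* In either comparison model the median of $Z^j(U)+bV$ is almost surely unique. Indeed, suppose that its distribution function equals $\frac12$ on an interval. Since $b=0$ or $K_0>0$ on $(-1,1)$, some union of the spacings into which the $\tau_i^j$ divide $J$ then has length exactly $\delta$. The length of such a union is 0, $2\delta$ or a non-constant affine function of the points, so this event has probability 0.

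The reflection $\tau_i^j\mapsto-\tau_i^j$, with $\infty$ kept fixed, preserves the distribution of the points. It maps $Z^j(s)$ to $-Z^j(-s)$ for almost all $s$. Hence

$$\text{reflection maps }R^j\text{ to }-R^j\text{ almost surely.}\tag{A.10}$$

Thus $E(R^1)=0$, and (A.8) gives the first assertion.

Now let $b\ge m^{-2/3}$, so that $\delta\le Cb$. Define

$$r_0=\Psi(\bar Z),\qquad p_t=\bar S(t)+r_0,\qquad k(s)=b^{-1}K_0[\{r_0-\bar Z(s)\}/b].$$

Since $|r_0|\le C\delta^2$, the interval $\bar Z(J)$ contains $[r_0-b,r_0+b]$. A change of variables gives, for bounded $g$,

$$\bar A(p_t)=t,\qquad\int_Jk(s)g(t+s)\,\mathrm ds=E_V[\lambda'(p_t+bV)\,g\{\lambda(p_t+bV)\}].\tag{A.11}$$

In particular $\int_Jk=\bar A'(p_t)\ge c$. By (A.9) and $\bar A(p_t)=\lambda\{\bar S(t)\}$, we also have $r_0=\Lambda b^2+o(b^2)$.

Every bounded function $\zeta$ satisfies $\int_JP_V\{\zeta(s)+bV\le\Psi(\zeta)\}\,\mathrm ds=\delta$. Subtract these equations for two functions $\zeta_1$ and $\zeta_2$. The mean value theorem and the Lipschitz continuity of $K_0$ yield

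$$\Big|\int_Jk(s)\{\Psi(\zeta_1)-\Psi(\zeta_2)-\zeta_1(s)+\zeta_2(s)\}\,\mathrm ds\Big|\le\frac Cb\|\zeta_1-\zeta_2\|\max_{j=1,2}\|\zeta_j-\bar Z\|.\tag{A.12}$$

Apply this to $(Z,Z^1)$ and take expectations. Apply it also to $(\bar Z,a\cdot)$ and subtract. The linear terms cancel because $E(Z-Z^1)=\bar Z-a\cdot$. The Cauchy–Schwarz inequality, (A.8) and lemma 1 then give

$$|E(R)-r_0|\le C(b^2+bm^{-1/2})\{(mb)^{-1/2}+b\}.$$

This proves the second assertion. ∎

### A.5. Proof of theorem 1

The expansion of $q_{n,b}$ follows from (A.9), because $H'(t_0)G'(q)=f(q|x)$. Define

$$\Gamma(r)=E_V[\lambda'(r+bV)\,(S-\bar S)\{\lambda(r+bV)\}],$$

so that $\operatorname{var}\{\Gamma(p)\}=G'(q_{n,b})^2s_{n,b}^2$. Near $(t_0,t_0)$ the function

$$m\operatorname{cov}\{S(t'),S(t'')\}=m\sum_iw_i^2\{P(T_i\le t'\wedge t'')-P(T_i\le t')P(T_i\le t'')\}$$

is Lipschitz continuous and bounded away from 0. Hence the same is true of $m\operatorname{var}\{\Gamma(r)\}$ as a function of $(r,b)$ near $(p,0)$. This gives $s_{n,b}=s_n\{1+O(b)\}$.

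It follows that the left-hand sides of (3.2) and (3.3) differ by at most $C(b+m^{1/2}b^2)$. It therefore suffices to prove (3.3) for $b\le m^{-1/2}$ and (3.2) for $b>m^{-1/2}$.

*Case $b\le m^{-1/2}$.* Here $\rho^2+m^{1/2}\delta^2\le Cm^{-1/2}$. Lemmas 2–4 give $P(\hat q<y)=\Phi\{z(y)\}+O(m^{-1/2})$. For $y=q_n+s_nw$ with $|y-q_n|\le m^{-1/4}$,

$$z(y)=w\{1+O(|w|m^{-1/2})\}.\tag{A.13}$$

Thus $\Phi\{z(y)\}=\Phi(w)+O(m^{-1/2})$ in this range. At its end points $\Phi(w)$ is exponentially close to 0 or 1, so monotonicity extends the bound to all $w$.

*Case $b>m^{-1/2}$.* Apply (A.12) to $(Z,\bar Z)$ and use (A.11). This gives

$$\bar A'(p_t)\{S(t)+R-p_t\}=\Gamma(p_t)+R^\dagger,$$

where $R^\dagger$ is a function of $\tau$ and $E|R^\dagger|\le Cb^{-1}E\|Z-\bar Z\|^2\le C/m$. The events

$$\{S(t)+R>p\}\qquad\text{and}\qquad\{\Gamma(p_t)>\bar A'(p_t)(p-p_t)\}$$

can differ only if $|S(t)+R-p|\le C|R^\dagger|$.

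Condition on $\tau$ with $n_J\le Cm\delta$, and apply the classical Berry–Esseen theorem to the sum in (A.4). The conditional probability of the last inequality is at most $C(m^{1/2}|R^\dagger|+m^{-1/2})$, which has expectation $O(m^{-1/2})$.

The variable $\Gamma(p_t)$ is a sum of independent centred terms bounded by $C/m$. Another application of the Berry–Esseen theorem, with lemma 2, gives

$$P(\hat q<y)=\Phi\left[\frac{\bar A'(p_t)(p_t-p)}{\operatorname{var}\{\Gamma(p_t)\}^{1/2}}\right]+O(m^{-1/2}).$$

Now $\bar A(p_t)-\bar A(p)=G(y)-G(q_{n,b})$, and $\bar A'$ and $G'$ are Lipschitz continuous and bounded away from 0. For $y=q_{n,b}+s_{n,b}w$ with $|y-q_{n,b}|\le m^{-1/4}$, the argument of $\Phi$ therefore has the form (A.13). We conclude as in the first case.

By (3.2), the distance in (3.3) tends to 0 exactly when $(q_{n,b}-q_n)/s_n\to0$. For $\Lambda\ne0$ this means $mb^4\to0$. Parts (a) and (b) are proved.

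For part (c) we may assume that $m^{1/2}\log(m)/N\le1$. Cover $G([q_n-m^{-1/4},q_n+m^{-1/4}])$ by a grid of at most $m$ points with mesh at most $1/m$. By lemma 2 and Hoeffding's inequality, the following holds with probability at least $1-Cm^{-4}$. All events $\mathcal G_t$ on the grid occur, $S<p$ at the left end point, and $S>p$ at the right end point.

Then there are adjacent grid points $t<t'$ with $S(t)\le p<S(t')$, and (A.3) gives $|p-S(t)|\le3c_1\delta$. By the proof of lemma 2, the function $s\mapsto P_V\{S(s)+bV\le p\}$ equals 1 to the left of $t+J$ and 0 to the right of it. On $t+J$ it has at most $Cm\delta$ jumps, each of size at most $C\min\{1,(mb)^{-1}\}$.

Its total variation is therefore at most $C\log(m)$, and its Riemann sum differs from its integral by at most $C\log(m)/N$. Since $G^{-1}$ is Lipschitz continuous near $t_0$, we obtain $|\hat q_N-\hat q|\le C\log(m)/N$. Part (c) follows. ∎

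### A.6. Proof of theorem 3

Put $\psi(r)=E(r+b\Delta)^-$. This function is convex and $E\{B(s)\}=s$, so the integrand $E\psi\{B(s)\}-\psi(s)$ of $v_n$ is non-negative. Lemma 1 with $\pi=s$ and $\vartheta=cm$, together with $r^-\le e^{-\vartheta r}/\vartheta$, gives

$$E\{B(s)-s/2\}^-\le Cm^{-1}e^{-cms}.\tag{A.14}$$

For $s\ge4b$ this bounds $E\psi\{B(s)\}$. Also $E\{B(s)^-\}\le Cs$. These inequalities give $\gamma_n\le C/m$, and $v_n\le C/m^2$ when $mb\le1$.

Let $mb\ge1$. The function $\psi''$ is the density of $b\Delta$ and has Lipschitz constant $C/b^2$. For $s\le4b$, Taylor's formula and lemma 1 give

$$E\psi\{B(s)\}-\psi(s)=\tfrac12\psi''(s)\,s(1-s)\sum_iw_i^2+O\{b^{-2}(b/m)^{3/2}\}.$$

Integrating, and using (A.14) for $s>4b$, we obtain

$$v_n=\tfrac12bE|\Delta|\sum_iw_i^2+O(b^2m^{-1}+b^{1/2}m^{-3/2}+m^{-2}).$$

This proves part (a).

For part (b), note that $\hat\theta\to M^{-1}\mathbf e(0)$ in probability. By the law of large numbers, the measure with masses $1/m$ at the points $mw_i$ converges weakly, in probability, to the image of Lebesgue measure on $\Omega$ under $K^*$. Passing to subsequences, we may assume almost sure convergence. The characteristic function of $mB(s/m)$ then satisfies

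$$\prod_i\Big\{1+\frac sm(e^{\mathrm iumw_i}-1)\Big\}\to\exp\Big\{s\int_\Omega(e^{\mathrm iuK^*}-1)\Big\}.$$

Hence $mB(s/m)$ converges in law to $\mathcal P(s)$, with bounded second moments. The bounds above permit dominated convergence. This gives $m^2v_n\to v(\beta)$ and $m\gamma_n\to\int_0^\infty E\{\mathcal P(s)^-\}s^{-1}\,\mathrm ds$. Integrating the Poisson probabilities over $s$ yields the two series in (3.7), from which the positivity criterion is immediate.

Finally, let $\beta>0$. The integrand of $v(\beta)$ is non-negative by Jensen's inequality, since $E\{\mathcal P(s)\}=s$. For $s>2\beta$ it is at least $e^{-|\Omega|s}\beta E(\Delta^-)>0$. ∎

### A.7. A rearrangement identity

We represent model 0 by a periodic process. Let the $U_i$ now be independent and uniform on $(-\frac12,\frac12]$, and let

$$\mathcal Z(s)=\sum_iw_i\sum_{j\in\mathbb Z}\chi_s(U_i+j),\qquad s\in\mathbb R.$$

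Then $\mathcal Z(s)-s$ is bounded by $C$ and has period 1. The process $\mathcal Z$ has stationary increments, and on $[0,1]$ it has the law of $B$. Define

$$\mathcal Z^*(t)=\inf\Big(r:\int_{\mathbb R}[P_V\{\mathcal Z(s)+bV\le r\}-I(s<0)]\,\mathrm ds\ge t\Big),$$

and put

$$R^\circ=\mathcal Z^*(0),\qquad D=-\int_{-1/2}^{1/2}\mathcal Z(s)\,\mathrm ds=\sum_iw_i\{U_i-\tfrac12\operatorname{sgn}(U_i)\}.$$

**Lemma 5.** We have $E(R^{\circ2}+2R^\circ D)=-v_n+O(e^{-cm})$.

*Proof.* Let $l$ be a large integer and let $U$ be uniform on $[0,l]$. For a fixed path $\mathcal Z$, let $Q(t)$ be the $(t/l)$-quantile of $\mathcal Z(U)+bV$. Then $|Q(t)-t|\le C$, and $Q=\mathcal Z^*$ outside neighbourhoods of 0 and $l$ of bounded length. With all integrals over $[0,l]$,

$$\int Q=\int\mathcal Z,\qquad\int Q^2=\int\mathcal Z^2+lb^2E(V^2).$$

Next compute the mean absolute difference of two independent copies of $\mathcal Z(U)+bV$ in two ways. Since $|r|=r+2r^-$, the result is

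$$\int(2t-l)Q(t)\,\mathrm dt=\int(2t-l)\mathcal Z(t)\,\mathrm dt+2\iint_{s<t}\psi\{\mathcal Z(t)-\mathcal Z(s)\}\,\mathrm ds\,\mathrm dt.$$

Let $\bar c=\int_0^1\{\mathcal Z(s)-s\}\,\mathrm ds$. The three identities combine to give

$$\int[\{Q(t)-t-\bar c\}^2-\{\mathcal Z(t)-t-\bar c\}^2]\,\mathrm dt=lb^2E(V^2)-2\iint_{s<t}\psi\{\mathcal Z(t)-\mathcal Z(s)\}\,\mathrm ds\,\mathrm dt.$$

The quantities $\mathcal Z^*(t)-\mathcal Z(t)$ and $\mathcal Z(t)-t-\bar c$ are the functionals $R^\circ$ and $D$, applied to $\mathcal Z(t+\cdot)-\mathcal Z(t)$. Their joint law therefore does not depend on $t$. Take expectations, divide by $l$ and let $l\to\infty$. This yields

$$E(R^{\circ2}+2R^\circ D)=b^2E(V^2)-2\int_0^\infty E\psi\{\mathcal Z(s)\}\,\mathrm ds.$$

The integrand vanishes for $s>C$. By lemma 1 with $\pi=1$, the range $s>1$ contributes $O(e^{-cm})$. Since $b^2E(V^2)=2\int_0^1\psi(s)\,\mathrm ds$, the lemma follows. ∎

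### A.8. Proof of theorem 2

The expansion of $P\{\hat F(y)\ge p\}$ is contained in lemma 3.

*Part (a).* Since $mb^4\to0$, we have $\rho\to0$, $m^{1/2}\delta^2=O(\varepsilon_n)$ and $\rho^3+m^{-3/2}=o(\varepsilon_n)$. By lemmas 2 and 3 and theorem 3, part (a), it suffices to show that

$$\alpha=\Lambda b^2/\sigma+o(\varepsilon_n),\qquad\nu=v_n/\sigma^2+o(\varepsilon_n).\tag{A.15}$$

For $b\ge m^{-2/3}$ the first relation follows from the second assertion of lemma 4. For $b<m^{-2/3}$, both $\alpha$ and $b^2/\sigma$ are $O(m^{1/2}\delta^2)$, and

$$m^{1/2}\delta^2\le C\{bm^{-1/6}+m^{-3/2}\log^2(m)\}=o(\varepsilon_n).$$

For the second relation, define $L^0$ like $L$, with $\tau_i^0$ in place of $\tau_i$. Then $E(L-L^0)^2\le C\pi^{(0)}/m$. By (A.8) and the Cauchy–Schwarz inequality, replacing $(R,L)$ by $(R^0,L^0)$ changes $\nu$ by at most

$$C\rho\,[\{\delta(h+\delta)\}^{1/2}+m^{1/2}\delta^2]=o(\varepsilon_n).$$

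Here we used $\delta\le C(b+m^{-1})\log(m)$ and $h\log^2(m)\to0$.

Realize model 0 by taking $\tau_i^0=U_i/a$ if $|U_i|\le a\delta$ and $\tau_i^0=\infty$ otherwise. Then $Z^0(s)=\mathcal Z(as)$ on $J$. The proof of lemma 2 applies to $s\mapsto\mathcal Z(as)$. It gives (A.3) for $|s|\le1/(2a)$, and periodicity extends this to all $s$. Hence $R^0=R^\circ$ except with probability $Cm^{-5}$. All these variables are bounded.

Put $D^0=-\frac12\sum_iw_i\operatorname{sgn}(\tau_i^0)I(\tau_i^0\in J)$. The difference $L^0-D^0$ is invariant under reflection, so (A.10) gives $E(R^0L^0)=E(R^0D^0)$. Furthermore

$$E(D\mid\tau^0)=D^0+\sum_iw_iU_iI(|U_i|\le a\delta).$$

The last sum has $L^2$-norm at most $C\delta(\delta/m)^{1/2}$, and $R^0$ has $L^2$-norm at most $C(\delta/m)^{1/2}$. Consequently, by lemma 5,

$$E\{(R^0)^2+2R^0L^0\}=E(R^{\circ2}+2R^\circ D)+O(\delta^2/m+m^{-5})=-v_n+o(\varepsilon_n/m).$$

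This proves (A.15) and hence part (a).

*Part (b).* The estimate $\check q$ does not depend on $b$, so take $b=0$ and $R=\check\Psi(Z)$. Then $\rho^2\le C\log(m)/m$. By lemmas 2 and 3 and the bound $\gamma_n\le C/m$, it suffices to show that $E(R)=\gamma_n+o(1/m)$.

By (A.8), $|E(R-R^0)|\le C\delta(h+\delta)=o(1/m)$. The variable $R^0$ has the law of $\sup_{0\le s\le a\delta}\{-B(s)\}$. By the periodic version of (A.3), this equals $\sup_{0\le s\le1}\{-B(s)\}$ except with probability $Cm^{-5}$.

Let $n'$ be the number of retained indices, and let $\Sigma_{n,j}$ be the partial sums of their weights in uniformly random order. The combinatorial identity of Kac (1954) (see also Spitzer (1956)) holds for arbitrary real numbers in uniformly random order. It states that

$$E\Big\{\max_{0\le j\le n'}(-\Sigma_{n,j})\Big\}=\sum_{j=1}^{n'}\frac{E(\Sigma_{n,j}^-)}j.$$

The left-hand side is the expectation of $\sup_{0\le s\le1}\{-B(s)\}$. If exactly $j$ of the uniform variables defining $B$ are at most $s$, then $B(s)$ has the law of $\Sigma_{n,j}$. Since $\int_0^1\binom{n'}js^{j-1}(1-s)^{n'-j}\,\mathrm ds=1/j$, the right-hand side equals $\gamma_n$. This completes the proof. ∎
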